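# Delays and the Limits of Asynchronous Coordination of Integer Linear Systems via Surrogate Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed and asynchronous surrogate Lagrangian relaxation (DA-SLR) moves prices whenever a subsystem replies, and it requires only that the reply improve on that subsystem's previous solution. This article determines for which delays this is enough. There are two or more subsystems, each with finitely many solutions. Round-trip times are independent, identically distributed for each subsystem, bounded away from zero, and of finite mean. The method's step lengths are of order $k^{-1/M}$. With equality coupling, prices converge almost surely to an optimum, for every problem and every choice of improving replies, if and only if every subsystem's round-trip time is *unbounded* and has a finite $M$th moment. Bounded delays, which the published convergence theorem assumes, therefore do not suffice. For shifted exponential times, the worst-case iteration count on 0–1 programs has doubly exponential lower and upper bounds. With inequality coupling and projected prices, no timing suffices. A 0–1 program is constructed on which memoryless replies always improve strictly, yet prices converge to a nonoptimal point under every arrival order.**

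***Note to Practitioners*—A solver that stops at its first improvement can keep reacting to small price oscillations and never find a much better solution. Irregular delays can break this pattern for equality constraints, although perhaps only after an astronomically long time. For projected inequality constraints, they may never break it. These are worst-case statements, compatible with good performance on typical instances.**

***Index Terms*—Asynchronous algorithms, integer linear programming, lower bounds, random delays, surrogate Lagrangian relaxation.**

## I. Introduction

When machines, parts, or generating units are coordinated by prices, time is spent on solving subproblems and on waiting for the slowest subsystem. The DA-SLR method of Bragin, Yan, and Luh [1] economizes on both. A subsystem may stop as soon as it improves on its previous solution, and the coordinator acts on each reply as it arrives. The Main Theorem of [1] asserts convergence to optimal multipliers under "freshness": every subsystem replies at least once in any $D$ consecutive iterations.

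It is natural to ask how far freshness can be relaxed. The answer depends on how the two economies interact. At a fixed price, repeated improvement reaches a subproblem optimum. A moving price can instead keep reversing the ranking of a few poor solutions, so that an improvement is always available among them. Regular arrivals can sustain this forever, and the theorem of [1] is false as stated. The main question is then whether irregular arrivals must interrupt it, with the algorithm left unchanged.

For equality coupling they must, as shown in Section III. The key step is a game between the arrival order and the solvers. By always letting the side with the smaller projected resource usage reply, the arrival order can force any chosen subsystem to return an optimal solution, even if all solvers cooperate against it. This leads to an exact characterization of the delay distributions that guarantee convergence, and to a doubly exponential upper bound on the iteration count for shifted exponential delays.

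Three examples are given in Section IV. The first two show that both conditions on the delays are needed, and the first also gives a doubly exponential lower bound. The third shows that the solvers win the game once multipliers are projected onto the nonnegative orthant. It works for all arrival orders simultaneously, and each reply depends only on the price received.

## II. Literature Review

Surrogate methods are reviewed in Section II-A, and results on inexactness and delays in Section II-B. Borrowed tools are collected in Section II-C.

### A. Surrogate Methods

The surrogate optimality condition was introduced in [2], with stepsizes that use the optimal dual value. The treatment of projection in that analysis was corrected in [3]. The stepsizes studied here come from [4] and were carried over to asynchronous coordination in [1]; see [5] for a survey.

The gap in [1] is in its Proposition 2. There, a Lipschitz estimate for subproblem minimizers is inferred from their boundedness. However, minimizers jump when the price crosses a tie between two solutions.

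### B. Inexact and Delayed Subgradient Methods

Approximate subgradient methods converge when subproblem errors vanish [6]. Asynchronous subgradient updates are analyzed in [7], and asynchronous dual decomposition with prescribed error bounds in [8]. Unbounded delays can be tolerated under moment or growth conditions [9], [10], so the appearance of a moment condition below is expected.

These works assume control of the errors. The surrogate condition provides no error bound, and here such a bound has to be derived from the delays themselves.

### C. Tools

Showing that randomness eventually follows a finite sequence of favorable moves is a familiar device from weakly acyclic games [11]. The link between $M$th moments and windows of length $t^{1/M}$ is classical for delayed sums [12]; the estimate needed here is proved directly. Three published results are used.

1. *Error bound [15], [16, Ch. 10].* The distance from a point to a nonempty polyhedron $\{\lambda\in\mathbb R^m:Q\lambda\le b\}$ is at most a constant times its largest constraint violation. For integer $Q$, the constant is at most a polynomial in $m$ times the largest absolute subdeterminant of $Q$.
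2. *Conditional Borel–Cantelli lemma [17, Sec. 12.15].* If $E_n\in\mathcal F_{n+1}$ for a filtration $(\mathcal F_n)$, then almost surely $\sum_n\Pr(E_n\mid\mathcal F_n)=\infty$ implies that infinitely many $E_n$ occur.
3. *Dominated digraphs of large girth [13], based on [14].* For all positive integers $k,l$, there is a finite digraph with no directed cycle of length at most $k$, loops included, in which every set of at most $l$ vertices has a common in-neighbor.

## III. Convergence of DA-SLR Under Random Delays

The model is given in Section III-A. The Main Theorem is stated in Section III-B, where its positive assertions are proved. Practical consequences follow in Section III-C.

### A. System and Method

Consider

$$\min_{x\in X}\ \sum_{i=1}^I f_i(x_i)\quad\text{subject to}\quad g(x):=\sum_{i=1}^I g_i(x_i)=0, \tag{1}$$

where $X=\prod_iX_i$ and $g_i:X_i\to\mathbb R^m$.

**Assumption 1 (Finite Subproblems):** $I\ge2$, each $X_i$ is finite, and the problem is feasible.

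Let $L_i(y,\lambda)=f_i(y)+\lambda^Tg_i(y)$ and $q_i(\lambda)=\min_{y\in X_i}L_i(y,\lambda)$. Write $L=\sum_iL_i$ and $q=\sum_iq_i$. The dual function $q$ is polyhedral and bounded above, so it attains its maximum $q^*$ on a polyhedron $\Lambda^*$. Let $N=\max_i|X_i|$, and let $G\ge1$ bound all $\|g(x)\|$ and all $\|g_i(y)-g_i(y')\|$.

*Updates:* Iteration 0 takes place at time 0, with given $\lambda^0$, $x^0$, and $\ell_0>0$. Iteration $k\ge1$ is the arrival of the $k$th reply, with simultaneous replies taken in index order. The reply replaces one block of $x^{k-1}$, giving $x^k$. If $g(x^k)=0$, the update is skipped and $\lambda^{k+1}=\lambda^k$. Otherwise

$$\lambda^{k+1}=\lambda^k+\ell_n\frac{g(x^k)}{\|g(x^k)\|}, \tag{2}$$

where $n$ is the number of earlier updates and

$$\ell_n=\alpha_n\ell_{n-1},\qquad \alpha_n=1-\frac1{Mn^{1-n^{-r}}},\qquad M>1,\quad 0<r<1. \tag{3}$$

This is [1, eqs. (5)–(8)], written in terms of step lengths. Note that $1-1/M\le\alpha_n<1$ and $\ln\alpha_n=-1/(Mn)+O(n^{-1-r}\ln n)$ as $n\to\infty$. Hence

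$$c_1\ell_0(n+1)^{-1/M}\le\ell_n\le c_2\ell_0(n+1)^{-1/M}, \tag{4}$$

with $c_1,c_2>0$ depending only on $M$ and $r$. In the *inequality version*, the constraint is $g(x)\le0$, the dual is maximized over $\lambda\ge0$, and (2) is followed by projection onto that orthant, as in [1].

*Replies:* The subsystem that replies at iteration $k$ starts a new round trip with the price $\mu=\lambda^{k+1}$. At $k=0$, all subsystems do so. If its incumbent $y$ minimizes $L_i(\cdot,\mu)$, it returns $y$; such a reply is called a *confirmation*. Otherwise it returns any $y'$ that satisfies the surrogate optimality condition

$$L_i(y',\mu)<L_i(y,\mu). \tag{5}$$

A *reply rule* makes these choices. It may be randomized, and it may use the whole history, including the durations of round trips already begun.

**Assumption 2 (Round Trips):** Each round trip of subsystem $i$ has a duration distributed as $\tau_i$, independent of the history at its start. Here $\tau_i\ge1$ and $\mathbb E\tau_i<\infty$.

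The variable $\tau_i$ is *unbounded* if $\Pr(\tau_i>t)>0$ for all $t$.

### B. Convergence and Its Limits

The *settling index* is the least $k$ such that, with probability at least $1/2$, $\operatorname{dist}(\lambda^l,\Lambda^*)\le1/2$ for all $l\ge k$.

**Main Theorem:** Fix $I$, $M$, and $r$, and let Assumptions 1 and 2 hold.

**(a)** The multipliers converge almost surely to a point of $\Lambda^*$ for every problem (1), every initialization, and every reply rule if and only if

$$\text{every }\tau_i\text{ is unbounded and satisfies }\mathbb E\tau_i^M<\infty. \tag{6}$$

**(b)** Let every $\tau_i-1$ be exponential with mean 1. Let $T(s)$ be the supremum of the settling index over 0–1 linear problems (1) with integer data of encoding length at most $s$, initializations with $\|\lambda^0\|,\ell_0,1/\ell_0\le2^s$, and reply rules. There are constants $c,c'>0$ such that, for large $s$,

$$\exp\big(2^{c\sqrt s}\big)\le T(s)\le\exp\big(2^{s^{c'}}\big).$$

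**(c)** In the inequality version, there are a 0–1 linear problem, an initialization, and a memoryless reply rule such that, for *every* arrival order, every reply satisfies (5) and $\lambda^k\to0\notin\Lambda^*$.

The positive assertions are established in three steps. Step 1 shows that some arrival order forces a confirmation (Proposition 1). Step 2 shows that random delays produce such orders often enough (Propositions 2 and 3). Step 3 deduces convergence (Proposition 4). The negative assertions rest on Section IV.

**Step 1 (Forcing a Confirmation):** Imagine a scheduler that observes each iteration and then chooses who replies next.

**Proposition 1 (Forcing):** For each problem (1), there is an integer $H$ with the following property. Fix subsystems $j\ne j'$ and any state of the method. Suppose that all updates during the next $H$ iterations have lengths in $[\ell/2,\ell]$ for some $\ell>0$. Then a scheduler that calls only $j$ and $j'$ can force $j$ to confirm within $H$ iterations, whatever the replies are.

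*Proof:* A *tie* is a hyperplane $\{\lambda:L_j(y,\lambda)=L_j(y',\lambda)\}$ with $g_j(y)\ne g_j(y')$. There are at most $N^2$ ties. Prices that have the same position relative to every tie (on it, or on a given side) rank $X_j$ identically. A strictly decreasing chain in $X_j$ has at most $N-1$ steps. Therefore:

(∗) Among $N$ consecutive replies of $j$ computed at such prices, one is a confirmation.

A *tie space* $V$ is the span of a possibly empty set of tie normals. Let $P$ be the orthogonal projection onto $V$, and put

$$a=Pg_j(x_j),\qquad b=P\sum_{i\ne j}g_i(x_i).$$

By finiteness, there are constants $\eta\in(0,1]$ and $\kappa\ge1$, valid for all $j$, $V$, and $x$, with two properties:

- If $Pg(x)\ne0$, then $\|Pg(x)\|^2\ge4\eta\|g(x)\|$.
- In any basis of $V$ made of unit tie normals, the coefficient vectors of $a$ and $b$ have 1-norm at most $\kappa$.

Set

$$\Gamma=\lfloor8|X|N^{2m+1}\kappa/\eta\rfloor+1,\qquad H_d=(N+1)(\Gamma+1)^d. \tag{7}$$

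The following claim is proved by induction on $d$. *If $\dim V\le d$, and every tie whose normal is outside $V$ is farther than $H_d\ell$ from the current price, then a confirmation can be forced within $H_d$ iterations.* Taking for $V$ the span of all tie normals then gives the proposition with $H=H_m$.

For $d=0$, call $j$ exactly $N+1$ times. The first reply may use an old price. No tie is reached, so (∗) applies to the other $N$ replies.

Let $d\ge1$ and $\rho=H_{d-1}\ell$. During the next $\Gamma H_{d-1}$ iterations, ties with normals outside $V$ stay farther than $\rho$ from the price. Call a price *crowded* if the normals of the ties within distance $\rho$ of it span $V$. If the price is not crowded at the start of this period, or after one of its iterations, those normals span a smaller tie space. The induction hypothesis then finishes the task in $H_{d-1}$ further iterations. While the price is crowded, use this rule:

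$$\text{call }j\text{ if }\|a\|\le\|b\|,\quad\text{and call }j'\text{ otherwise.}$$

Suppose that the price stays crowded, and $j$ does not confirm, throughout the period. Divide the period into *blocks*, each a maximal sequence of calls to the same subsystem.

The rule leaves the longer of $a,b$ unchanged, so $\max\{\|a\|,\|b\|\}$ never decreases. It increases strictly at every switch from $j$ to $j'$, and it takes at most $|X|$ values. There are therefore at most $2|X|$ blocks.

Fix a block. Let $z$ be the one of $a,b$ that is not being changed, and let $z'$ be the other. Call an iteration *inner* if it is not the last of the block. After an inner iteration, $\|z'\|\le\|z\|$, so

$$z^Tg(x^k)=\tfrac12\|z+z'\|^2+\tfrac12\big(\|z\|^2-\|z'\|^2\big)\ge\tfrac12\|Pg(x^k)\|^2. \tag{8}$$

Thus inner iterations never decrease $z^T\lambda$. Those with $Pg(x^k)\ne0$, called *advancing*, increase it by at least $\eta\ell$.

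Every crowded price is within $\rho$ of a set of ties whose normals form a basis of $V$. There are at most $N^{2m}$ such sets, and each confines $z^T\lambda$ to an interval of length $2\kappa\rho$. The number of advancing iterations in the block is therefore at most

$$F=N^{2m}(2\kappa H_{d-1}/\eta+1).$$

In a block of $j'$, every inner iteration advances, because $\|z'\|<\|z\|$. In a block of $j$, there cannot be $N$ consecutive nonadvancing inner iterations. Indeed, the prices that they produce have the same projection onto $V$ and lie on the same side of every tie with normal outside $V$. By (∗), one of the replies to them would be a confirmation.

Every block thus has length at most $(F+1)N\le4N^{2m+1}\kappa H_{d-1}/\eta$. All blocks together have length less than $\Gamma H_{d-1}$, a contradiction. □

**Step 2 (Vanishing Subproblem Errors):** Round trips are regarded as half-open time intervals $[\text{start},\text{end})$. Given $A\ge1$, a round trip is *long* if its duration exceeds $A$. A time is *calm* if no long round trip contains it.

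**Proposition 2 (Random Delays Imitate the Scheduler):** Let every $\tau_i$ be unbounded. For each problem (1) and each $A$, there are integers $n_0,U$ and a number $p>0$ with the following property. If the integer time $t$ is calm and at least $n_0$ updates have been made, then any given subsystem $j$ confirms in $(t,t+U]$ with conditional probability at least $p$.

*Proof:* Since $1-\alpha_n=O(1/n)$, there is $n_0=O(H)$ such that $\ell_{n+H}\ge\ell_n/2$ for $n\ge n_0$. Choose $\beta$ with $\Pr(\tau_i\le\beta)>0$ for all $i$. By unboundedness, there are numbers $0=A_0<A_1<\dots<A_{H+2}$ such that every interval

$$J_v=(A_{v-1}+A+H\beta,\ A_v]$$

has positive probability under every $\tau_i$. Put $U=\lceil A+(H+1)A_{H+2}\rceil$, and pick $j'\ne j$.

Every subsystem replies in $(t,t+A]$. Prescribe that the next duration lie in $J_1$ for $j$, in $J_2$ for $j'$, and above $U$ for all others. Then $j$ is the first to reply after time $t+A$, and $j'$ is due more than $H\beta$ later.

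From this reply on, follow the scheduler of Proposition 1. If it calls the subsystem that has just replied, prescribe a duration of at most $\beta$ for that subsystem. Otherwise, prescribe a duration in the first unused interval $J_v$. In the latter case, the other subsystem is due within $A_{v-1}$, so it arrives first and has time for $H$ further short round trips.

The scheduler's order is thereby realized by time $t+U$. At most $I+H$ durations are prescribed, each before it is drawn. Each prescription comes from a fixed finite list of events of positive probability. □

For the distribution in part (b), one may take $\beta=2$ and $A_v=v(A+2H+1)$. Every prescription then has probability at least $e^{-U}$, so

$$p\ge e^{-U(I+H)}. \tag{9}$$

Let $\Delta^k=L(x^k,\lambda^k)-q(\lambda^k)$. The method has *stopped* if $g(x^k)=0$, all incumbents are optimal at the current price, and all round trips in progress use that price. The price is then optimal and never changes again.

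**Proposition 3 (Errors Vanish):** Under (6), almost surely the method either stops or makes infinitely many updates with $\Delta^k\to0$.

*Proof:* Put $\delta=1/(8I(2N+5))$ and $\theta=(M-1)\delta/(4M)$. Choose $A\ge3$ such that $\mathbb E[\tau_i^M;\tau_i>A]\le\delta$ for all $i$. Put $S=(N+2)A$, and take $n_0,U,p$ from Proposition 2.

Fix $\varepsilon\in(0,1]$. For an integer $t$, let $h=\lceil\varepsilon t^{1/M}\rceil$. All large $t$ satisfy

$$\theta h\ge3,\qquad 4U\le h\le t/8,\qquad t\ge5S\max\{4,n_0\}. \tag{10}$$

*Exceptional events:* Let $E_1(t)$ be the event that one of the first $t+1$ round trips of some subsystem lasts longer than $\theta h$. By (6) and the Borel–Cantelli lemma, the $n$th duration of each subsystem is $o(n^{1/M})$ almost surely. Hence $E_1(t)$ occurs only finitely often.

For a round trip of duration $\tau$, let $Y=\tau\mathbf 1\{A<\tau\le\theta h\}$. Let $E_2(t)$ be the event that $Y$ sums to more than $2\delta h$ over $h$ consecutive round trips of some subsystem, the first of which has index at most $t+1$. Put $\zeta=(M-1)\ln(\theta h)/(\theta h)$. Since $(\ln y)/y$ decreases on $[3,\theta h]$, on that interval

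$$e^{\zeta y}\le1+\zeta ye^{\zeta y}\le1+\zeta y^M.$$

Thus $\mathbb Ee^{\zeta Y}\le e^{\zeta\delta}$. Markov's inequality and a union bound give

$$\Pr E_2(t)\le I(t+1)e^{-\zeta\delta h}=I(t+1)(\theta h)^{-4M}. \tag{11}$$

Next, scan the integers in $(t-h,t-U]$. Start a *trial* at each one that is calm, has at least $n_0$ updates behind it, and is at least $U$ after the previous start. Let $E_3(t)$ be the event that at least $h/(4U)$ trials start, and some subsystem fails to confirm within time $U$ of every one of them. By Proposition 2,

$$\Pr E_3(t)\le I(1-p)^{h/(4U)}. \tag{12}$$

Both (11) and (12) are summable in $t$. Almost surely, then, none of the three events occurs for large $t$. Consider any $t$ satisfying (10) at which none occurs and the method has not stopped.

*Updates are frequent:* Divide time into slots of length $S$. If a slot meets no long round trip, every subsystem replies at least $N+1$ times in it. Such a slot contains an update, since otherwise (∗) shows that the method stops in it.

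A long round trip of duration $\tau$ meets at most $\tau/S+2\le(2N+5)\tau/S$ slots. Each subsystem begins at most $t+1$ round trips by time $t$. The long ones therefore have total duration at most $2I\delta(t+1+h)\le4I\delta t$, and they meet at most $t/(2S)$ slots. The interval $[0,t-2h)$ contains at least $3t/(4S)-1$ slots. Consequently,

$$\text{at least }t/(5S)\text{ updates precede time }t-2h. \tag{13}$$

*Confirmations are recent:* The $h$ integers in $(t-h,t]$ are covered by at most $h$ consecutive round trips of each subsystem. A round trip of duration $\tau$ contains at most $2\tau$ integers. So at most $4I\delta h\le h/2$ of these integers are not calm. By (10) and (13), at least $h/(4U)$ trials start. Hence every subsystem confirms in $(t-h,t]$, at a price issued after time $t-2h$.

*Errors are small:* For fixed $y$, the error $L_j(y,\lambda)-q_j(\lambda)$ is $G$-Lipschitz in $\lambda$. It is zero at the price of a confirmation, and no later reply increases it at the price for which that reply was computed. The current error of $j$ is therefore at most $G$ times the length of the price path since the confirmed price.

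At most $3Ih$ iterations occur in $(t-2h,t+1)$. By (4) and (13), each moves the price by at most $c_2\ell_0(5S/t)^{1/M}$. Since $h\le2\varepsilon t^{1/M}$, every iteration $k$ in the time interval $[t,t+1)$ satisfies

$$\Delta^k\le C\varepsilon,\qquad C=6I^2Gc_2\ell_0(5S)^{1/M}. \tag{14}$$

The constant $C$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ along a sequence completes the proof. □

**Step 3 (Convergence of Multipliers):** The first half of the next proof is the standard approximate-subgradient argument; compare [6]. The second half is needed because $\Lambda^*$ may contain several points and $\sum_n\ell_n^2$ may diverge.

**Proposition 4:** If there are infinitely many updates and $\Delta^k\to0$, then $\lambda^k$ converges to a point of $\Lambda^*$.

*Proof:* The set $\Lambda^*$ is defined by the inequalities $L(x,\lambda)\ge q^*$, $x\in X$. The error bound gives $\sigma\in(0,1]$ with $q^*-q(\lambda)\ge\sigma\operatorname{dist}(\lambda,\Lambda^*)$. Let $d_k=\operatorname{dist}(\lambda^k,\Lambda^*)$. For the point $\lambda^*\in\Lambda^*$ nearest to $\lambda^k$,

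$$g(x^k)^T(\lambda^*-\lambda^k)=L(x^k,\lambda^*)-L(x^k,\lambda^k)\ge\sigma d_k-\Delta^k.$$

Fix $\rho>0$. Suppose that, from iteration $k_0$ on, $\Delta^k\le\sigma\rho/4$ and step lengths are at most $\sigma\rho/(4G)$. If $d_k\ge\rho/2$, an update takes place, of length $\ell$ say, and

$$d_{k+1}^2\le d_k^2-\ell\sigma\rho/(2G)+\ell^2\le d_k^2-\ell\sigma\rho/(4G).$$

If $d_k<\rho/2$, then $d_{k+1}\le\rho$. Hence $d_k\le\rho$ holds permanently once the step lengths since $k_0$ add up to more than

$$4Gd_{k_0}^2/(\sigma\rho). \tag{15}$$

By (4), this proves $d_k\to0$.

Let $\bar\lambda$ lie in the relative interior of $\Lambda^*$, and let $\Pi$ project orthogonally onto the linear space parallel to $\Lambda^*$. The affine function $L(x,\cdot)$ is at least $q^*$ on $\Lambda^*$. If $\Pi g(x)\ne0$, it is nonconstant there. By finiteness of $X$, there is thus $\omega>0$ with $L(x,\bar\lambda)\ge q^*+\omega$ for all such $x$. For large $k$ with $\Pi g(x^k)\ne0$, it follows that

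$$(\Pi g(x^k))^T(\bar\lambda-\lambda^k)\ge\omega-\Delta^k-Gd_k\ge\omega/2.$$

Eventually, each such update of length $\ell$ decreases $\|\Pi(\lambda^k-\bar\lambda)\|^2$ by at least $\ell\omega/(2G)$. All other iterations leave $\Pi\lambda^k$ fixed. So $\Pi\lambda^k$ travels a finite distance and converges. The orthogonal component of $\lambda^k-\bar\lambda$ has norm at most $d_k$ and tends to zero. □

**Proof of the Main Theorem:** Sufficiency in (a) follows from Propositions 3 and 4. Necessity follows from Examples 1 and 2 below, after renumbering the subsystems. The lower bound in (b) is proved in Example 1, and (c) is Proposition 7.

It remains to prove the upper bound in (b). Call a quantity *moderate* if it is at most $2^{s^{O(1)}}$. Here $m\le s$, and $|X|$ and $G$ are moderate. Cramer's rule, applied to Gram matrices of integer tie normals, shows that $\kappa$ and $1/\eta$ can be taken moderate. The same holds for $1/\sigma$ by the error bound, and hence for $d_0\le(q^*-q(\lambda^0))/\sigma$. By (7) and the choices above, $H,n_0,1/\theta,A,S,U,C$ are moderate. By (9), so is $\ln(1/p)$.

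Take $\varepsilon=\min\{1,\sigma/(8C)\}$, and note that $\Pr E_1(t)\le I(t+1)e^{1-\theta h}$. Together with (11) and (12), this gives an integer $t_1$, with $\ln t_1$ moderate, such that:

- condition (10) holds for all $t\ge t_1$;
- $c_2\ell_0(5S/t_1)^{1/M}\le\sigma/(8G)$;
- with probability at least $1/2$, no exceptional event occurs at any $t\ge t_1$.

On this last event, (13) and (14) hold from $t_1$ until the method stops, if it does. Thus (15) applies with $\rho=1/2$ and $d_{k_0}\le d_0+(It_1+1)\ell_0$. By (4) and (13), the steps made by time $t$ have total length at least $c_1\ell_0(t/(5S))^{1-1/M}$. Hence, by a time $t_2$ with $\ln t_2$ moderate, the method has either stopped or covered the length (15) since $t_1$. At most $It_2+1$ iterations occur by then. □

### C. Practical Implications

Agreement between consecutive multipliers does not certify optimality, even when every reply is prompt and strictly improving. The treatment of inequalities also matters. For integer data, they can be turned into equalities by giving one subsystem bounded integer slack variables, after which part (a) applies. Under projection, the drift in (8) can be cancelled at the boundary of the orthant, and part (c) shows that no other argument can replace it.

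## IV. Examples

All three examples are analyzed exactly; no simulation is used. In Examples 1 and 3, the initial solutions are optimal at $\lambda^0$.

**Example 1 (Bounded and Light-Tailed Delays)**

*Problem Formulation:* Let $n\ge2$, $R=2^n-1$, $W=4R+2$, and $B=3R^2$. Subsystem 1 has binary variables $w,a_{n-1},b_{n-1},\dots,a_0,b_0$, with

$$u=\sum_{l<n}2^l(a_l-b_l),\qquad f_1=-Ww,\qquad g_1=2u-1+Ww.$$

Every other subsystem has $x_i\in\{0,1\}$, $f_i=Bx_i$, and $g_i=x_i$. Setting $x_2=1$ and all other variables to zero is feasible. The dual function is

$$q(\lambda)=-\lambda-2R|\lambda|+W\min\{0,\lambda-1\}+(I-1)\min\{0,B+\lambda\},$$

so $\Lambda^*=\{1\}$.

*Initialization:* Take $\ell_0=2$ and any $\lambda^0\in(1,2)$ outside the countable set of finite sums $\sum_l\pm\ell_l$. The optimal solution at $\lambda^0$ has $w=0$, $u=-R$, and $x_i=0$ for $i\ge2$.

*Replies:* Subsystem 1 returns the lexicographically first improving solution, if there is one. From an incumbent with $w=0$, this gives $w=0$ and

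$$u'=\min\{u-1,0\}\ \text{ if }\mu>0,\qquad u'=\max\{u+1,0\}\ \text{ if }\mu<0, \tag{16}$$

provided that $|u'|\le R$. Indeed, for $\mu>0$, setting all $a_l$ to zero preserves improvement and does not raise the lexicographic rank. The same holds for the $b_l$ when $\mu<0$.

These replies can be produced by branch-and-bound. For each variable $y$, add a binary variable $y^\circ\le\min\{y,1-y\}$ with cost $-2BWy^\circ$. It vanishes at all feasible points. For $|\mu|<B$, it makes every unfixed $y$ equal to $1/2$ in each linear relaxation. Depth-first search in the listed order, zero branch first and stopped when (5) holds, then returns the stated reply.

**Proposition 5:** There is an integer $c_0\ge1$, depending only on $M$ and $r$, with the following property. Suppose that subsystem 1 replies at least once in any $D$ consecutive iterations, and that $4c_0D\le R$. Then any $R^2$ consecutive multipliers include both signs, and $\lambda^k\to0$.

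*Proof:* By (4), for all $k\ge0$ and $d\ge1$,

$$\sum_{l=k}^{k+d-1}\ell_l\le\frac{c_2\ell_0Md}{(M-1)(k+d)^{1/M}},\qquad \sum_{l=k+d}^{k+d+c_0d-1}\ell_l\ge\frac{c_1\ell_0c_0d}{((c_0+1)(k+d))^{1/M}}.$$

Choose $c_0$ so large that the second bound exceeds the first. Any $d$ consecutive steps are then outweighed by the next $c_0d$.

Consider first the auxiliary process that uses (16) without restricting $u$, and keeps $w=x_2=\dots=x_I=0$. Its price is never zero. The price rises when $u\ge1$ and falls otherwise. Let $0=k_0<k_1<\cdots$ be the iterations at which subsystem 1 restarts, and let $\mu_l=\lambda^{k_l+1}$.

Suppose that $\mu_l,\dots,\mu_{l+h-1}$ have one sign, where $h\ge3$ and either $l=0$ or $\mu_{l-1}$ has the other sign. The price had the other sign at most $3D$ iterations before $k_{l+2}$; for $l=0$, use $\lambda^0>0>\lambda^1$. By (16), the steps at iterations $k_{l+2},\dots,k_{l+h-1}$ all move in the direction of that other sign. There are at least $h-2$ of them. Since the sign has not changed after them, $h-2<3c_0D$, and so $h\le R$.

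At the beginning of each sequence of equal signs, $u$ is zero or has the sign of $\mu_l$. By (16), the replies to that sequence satisfy $|u|\le R$. Moreover, any $R^2$ consecutive multipliers include at least $R+1$ of the $\mu_l$, and hence both signs. Therefore $|\lambda^k|\le R^2\ell_k<B$, and the other subsystems always confirm. The actual process thus coincides with the auxiliary one. □

*Results:* For each $D$, a large enough $n$ defeats every arrival order that satisfies the freshness assumption of [1]. If $\tau_1\le\bar\tau$ for an integer $\bar\tau$, Proposition 5 applies with $D=I(\bar\tau+1)$. Unboundedness is therefore necessary in (a).

For (b), let $\bar\tau=\lfloor R/(4c_0I)\rfloor-1$ and $\nu=\lfloor e^{\bar\tau-1}/3\rfloor$. With probability at least $2/3$, the first $\nu$ round trips of subsystem 1 each last at most $\bar\tau$. The first $\nu$ iterations then agree with those of an order covered by Proposition 5. A negative multiplier thus occurs at an index of at least $\nu-R^2$, and the settling index is $\exp(\Omega(2^n))$. The encoding length is $O(n^2)$, which gives the lower bound.

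**Example 2 (Heavy-Tailed Delays)**

*Problem Formulation:* All $x_i$ are binary. Let $f_1=0$ and $g_1=2x_1-1$, and let $f_i=g_i=x_i$ for $i\ge2$. The problem is feasible and $\Lambda^*=\{0\}$. Each subproblem has two solutions, so every reply is exact.

**Proposition 6:** If $\mathbb E\tau_1^M=\infty$, then almost surely $\lambda^k$ does not converge to 0.

*Proof:* Let $t_n$ be the start of the $n$th round trip of subsystem 1, so that $t_n/n\to\mathbb E\tau_1$. Call $n$ *good* if the round trip of subsystem 2 containing $t_n$ lasts at most $A$. A round trip of duration $\tau$ contains at most $2\tau$ of the times $t_n$, and subsystem 2 begins at most $t_n+1$ round trips by time $t_n$. By the strong law of large numbers, the indices that are not good have upper density at most $2\,\mathbb E\tau_1\,\mathbb E[\tau_2;\tau_2>A]$. Choose $A$ to make this less than $1/2$.

Let $h_n=\lceil n^{1/M}\rceil$, and let $E_n$ be the event that subsystem 2 replies at least $h_n$ times in $(t_n,t_{n+1})$. Let $\mathcal F_n$ be generated by the first $n-1$ durations of subsystem 1 and the durations of subsystem 2 begun by time $t_n$. For good $n$, Markov's inequality and independence give

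$$\Pr(E_n\mid\mathcal F_n)\ge\tfrac12\Pr(\tau_1>A+2h_n\mathbb E\tau_2).$$

The right-hand side is nonincreasing in $n$, and it is not summable because $\mathbb E\tau_1^M=\infty$. Its sum over a set of positive lower density therefore diverges. Hence infinitely many $E_n$ occur almost surely.

Suppose that $\lambda^k\to0$. Eventually $x_i=0$ for $i\ge2$, so $g=\pm1$ is constant during each round trip of subsystem 1. Only $O(n)$ iterations precede time $t_{n+1}$. By (4), on $E_n$ the price moves by $\Omega(h_nn^{-1/M})=\Omega(1)$ during the $n$th round trip, a contradiction. □

**Example 3 (Inequality Coupling and Every Arrival Order)**

In this example, each subsystem supplies every resource that has a positive price and demands one resource that has none. Old and new replies together could cancel all demands, let the price fall to zero, and exhaust the improvements. A digraph of large girth prevents this.

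*Problem Formulation:* By [13], there is a digraph on vertices $1,\dots,m$ with no directed cycle of length at most $I$, in which each set $Z$ of at most $2I$ vertices has a vertex $v(Z)$ with arcs to all of $Z$. In particular, $v(Z)\notin Z$. Let

$$K=\big\lceil8I^4\big(M/(M-1)\big)^I\big\rceil.$$

Each subsystem chooses $y,z\in\{0,1\}^m$ with $\sum_cy_c=1$, at zero cost and with usage $y-Kz$. Subsystem 1 has one more binary variable $w$, with cost $-w$ and usage $2IKw$ in every coordinate. The constraint $g(x)\le0$ holds strictly when $w=0$ and all $z_c=1$. For $\lambda\ge0$,

$$q(\lambda)=I\big(\min_c\lambda_c-K\|\lambda\|_1\big)+\min\{0,\,2IK\|\lambda\|_1-1\}.$$

Thus $q(0)=-1$, whereas $q(\lambda)\ge-1/2$ when $\|\lambda\|_1=1/(2IK)$. Hence $0\notin\Lambda^*$.

*Replies:* Let $x[Z]$ be the solution with $y=e_{v(Z)}$, $z=\mathbf 1_Z$, and, for subsystem 1, $w=0$. At a price with support $Z$, a subsystem returns $x[Z]$ if it is defined and satisfies (5). Otherwise it solves exactly, but this case will never arise. Note that $x[Z]$ is an exact minimizer of the subproblem, except that $w$ is held at zero.

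*Initialization:* Take $\lambda^0=e_1$, $\ell_0=2$, and $x_i^0=x[\{1\}]$ for all $i$.

**Proposition 7:** For every arrival order, every reply is of the form $x[Z]$ and satisfies (5), and $\lambda^k\to0$.

*Proof:* Let $Z^k$ be the support of $\lambda^k$. Iteration 0 lowers coordinate 1 by $2K/\sqrt{K^2+1}>1$, so $Z^0\cap Z^1=\emptyset$.

The induction hypothesis at iteration $k$ has two parts. First, $1\le|Z^l|\le2I$ for all $l\le k$. Second, every round trip started with a price $\lambda^l$, $1\le l\le k$, returns the strict improvement $x[Z^l]$. Both parts hold for $k=0$.

At any iteration $l\le k$, the incumbents are $x[Z_1],\dots,x[Z_I]$ for some supports $Z_i$ that have already occurred. Call a coordinate *blocked* if it lies in some $Z_i$. Call it *free* if it equals some $v(Z_i)$ and is not blocked. The entries of $g(x^l)$ are at most $I-K\le-K/2$ on blocked coordinates, lie in $[1,I]$ on free ones, and vanish elsewhere. Hence $K/2\le\|g(x^l)\|\le2I^2K$, and no update is skipped. Before projection,

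$$\text{free coordinates rise by at most }\frac{2I\ell_l}{K},\qquad\text{blocked ones fall by at least }\frac{\ell_l}{4I^2}. \tag{17}$$

*A free coordinate exists:* Otherwise every $v(Z_i)$ lies in some $Z_j$, and so receives an arc from $v(Z_j)$. Each of these at most $I$ vertices then has an in-neighbor among them. This yields a directed cycle of length at most $I$, which is impossible. Thus $Z^{k+1}$ contains a coordinate that is not blocked at iteration $k$.

*Positive coordinates are short-lived:* Let $c\in Z^{k+1}$, and let $a\ge1$ be the least index such that $c$ lies in all of $Z^a,\dots,Z^{k+1}$. Suppose that $a+I-1\le k$. Among the $I+1$ iterations $a-1,\dots,a+I-1$, some subsystem restarts twice. At the second of these iterations, say $b$, it delivers $x[Z^l]$ with $a\le l\le b$. So $c$ is blocked at iteration $b$. Since $\lambda_c^{a-1}=0$, (17) and the choice of $K$ give

$$\lambda_c^b\le\frac{2I^2\ell_{a-1}}K\le\frac{(1-1/M)^I\ell_{a-1}}{4I^2}\le\frac{\ell_b}{4I^2}.$$

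By (17) again, the projection sets $\lambda_c^{b+1}=0$, a contradiction.

Every $c\in Z^{k+1}$ therefore rose from zero at one of the last $I$ iterations. At most $2I-1$ distinct incumbents are present during those iterations, and each demands a single coordinate. Hence

$$|Z^{k+1}|\le2I,\qquad \|\lambda^{k+1}\|_\infty\le2I^2\ell_{\max\{0,k-I+1\}}/K. \tag{18}$$

*The next reply improves:* A subsystem that restarts at iteration $k$ with incumbent $x[Z]$ receives $\mu=\lambda^{k+1}$. Some free coordinate has positive price and lies outside $Z$. Therefore

$$L_i(x[Z^{k+1}],\mu)=-K\|\mu\|_1<\mu_{v(Z)}-K\sum_{c\in Z}\mu_c=L_i(x[Z],\mu).$$

This completes the induction, and (18) gives $\lambda^k\to0$. □

## V. Conclusion

For finite subproblems with equality coupling, under Assumption 2, DA-SLR is guaranteed to converge exactly when every subsystem's delay is unbounded and has a finite $M$th moment. With shifted exponential delays, the worst case on 0–1 programs is doubly exponential. With projected inequality coupling, no condition on the arrival order alone can guarantee convergence. The least number of inequality constraints for which this last failure occurs is not determined here.
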